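\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\begin{center}
{\LARGE A Short Proof of Near-Optimality for Estimation\\[4pt]
over Symmetric Norm Balls}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Neykov showed that a penalized sparse projection estimator comes within a
factor $\log(2n)$ of the minimax rate over the unit ball of any symmetric norm
on $\RR^n$. We give an elementary, self-contained proof of this theorem, for the
same estimator. A union bound over random signs takes the place of the theory of
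entropy numbers. A brief supplement, in which the coordinates are also permuted
at random, shows that the logarithmic factor can be dropped, both in the sequence
model and in moderate-dimensional linear regression.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we observe
\begin{align*}
    Y=\mu+\xi\in\RR^n
\end{align*}
and wish to estimate $\mu$ in squared Euclidean loss. The mean lies in the closed
unit ball $K$ of a symmetric norm $\|\cdot\|_K$, that is, a norm unchanged by
permutations and sign changes of the coordinates. The noise satisfies, for a
known $\sigma>0$,
\begin{align}\label{noise}
    \EE e^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|_2^2/2}
    \qquad\text{for all }u\in\RR^n.
\end{align}
This covers independent sub-Gaussian entries with parameter $\sigma$, and in
particular the Gaussian sequence model.

The benchmark for this problem is the critical radius
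\begin{align}\label{critical}
    \eta^*=\sup\big\{\eta>0:\ \eta^2/\sigma^2\le\log M^{\operatorname{loc}}(\eta)\big\},
\end{align}
where $\log M^{\operatorname{loc}}$ is the local metric entropy of
Definition~\ref{def:entropy}. Under Gaussian noise, the minimax risk over a convex
set of diameter $d$ is of order $\eta^{*2}\wedge d^2$ \cite{NeykovMinimax}. That
result does not supply an efficient estimator. For symmetric norm balls, Neykov
\cite{NeykovFast} proposed one: keep the $s$ largest coordinates of $Y$, project
them approximately onto $K$, and choose $s$ with a penalty proportional to
$\sigma^2s\log(en/s)$. The main result of that paper
\cite[Theorem~2.8]{NeykovFast} bounds the risk by a constant times
\begin{align*}
    \eta^{*2}\log(2n)\wedge d^2\wedge n\sigma^2 .
\end{align*}

The proof in \cite{NeykovFast}, which is the only one we know, has three stages.
The Hanson--Wright inequality bounds the risk in terms of sparse approximation.
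The theorem of Edmunds and Netrusov \cite{EN} bounds sparse approximation by the
entropy numbers of $K$. An inequality of Yang and Barron \cite{YB}, summed over
scales, then leads from entropy numbers to $\eta^*$. Monotonicity of the local
entropy and two earlier lower bounds on $\eta^*$ are also used, and small
dimensions are treated separately.

We prove the same theorem without any of these results. Our argument goes through
a single number, the radius $\rho$ of $K\cap[-\sigma,\sigma]^n$, and consists of
the two inequalities
\begin{align*}
    \rho\le4\eta^*
    \qquad\text{and}\qquad
    \text{risk}\lesssim\rho^2\log(en).
\end{align*}
The first holds because the sign changes of one vector already contain a large
enough local packing. The second comes from comparing the estimator with the
vector that retains the coordinates of $\mu$ exceeding $\sigma$ in magnitude.

The tools are classical. The quantity $\rho^2$ is the largest value over $K$ of
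the ideal risk $\sum_i\mu_i^2\wedge\sigma^2$ of Donoho and Johnstone \cite{DJ}.
Inscribed boxes were used for lower bounds by Donoho, Liu and MacGibbon
\cite{DLM}. The closest precedent for our route is Donoho's proof \cite{Donoho}
that thresholding is nearly minimax over solid orthosymmetric sets; see
\cite[Section~3.3]{NeykovMinimax} and \cite{JP} for later uses of inscribed boxes.
Donoho's argument compares the ideal risk with the minimax risk, so reaching
$\eta^*$ that way would require the general upper bound of \cite{NeykovMinimax}.
We reach it directly, by a weighted form of the Gilbert--Varshamov argument. Our
oracle inequality is of the type developed by Birg\'e and Massart \cite{BM}. Its
deterministic part follows \cite{NeykovFast} and is reproved here, and its
stochastic part uses the Gaussian linearization found, for example, in \cite{HKZ}.

Section~\ref{sec:main} contains the entire proof of Neykov's theorem. The two
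sections after it are supplements: Section~\ref{sec:log} removes the logarithm,
and Section~\ref{sec:regression} treats linear regression.
Section~\ref{sec:discussion} closes with some comments.

\section{Estimator and Main Result}\label{sec:main}

\subsection{Notation and Definitions}

Let $[n]=\{1,\dots,n\}$, let $B_2$ be the closed Euclidean unit ball, and let $d$
be the Euclidean diameter of $K$. For $T\subseteq[n]$, the vector $x_T$ agrees
with $x$ on $T$ and vanishes elsewhere. Put $\phi(s)=s\log(en/s)$ and $\phi(0)=0$,
so that $s\le\phi(s)\le s\log(en)$ and $\binom ns\le e^{\phi(s)}$ for
$s=0,\dots,n$.

\begin{definition}[Local Metric Entropy]\label{def:entropy}
Fix a constant $c\ge1$. Then $M^{\operatorname{loc}}(\eta)$ is the largest
cardinality, over all $\nu\in K$, of a subset of $K\cap(\nu+\eta B_2)$ whose
pairwise Euclidean distances exceed $\eta/c$.
\end{definition}

In \cite{NeykovMinimax,NeykovFast} the constant $c$ is taken large. Our bounds
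hold for every $c\ge1$.

If $x\in K$, then $K$ contains the box $\prod_i[-|x_i|,|x_i|]$, which is the
convex hull of the sign changes of $x$. Thus we may shrink coordinates without
leaving $K$, and
\begin{align}\label{rho}
    \rho^2:=\max\big\{\|a\|_2^2:\ a\in K\cap[-\sigma,\sigma]^n\big\}
    =\max_{\mu\in K}\sum_{i=1}^n\mu_i^2\wedge\sigma^2 .
\end{align}

Dividing $Y$, $\mu$ and $K$ by $\sigma$ divides $d$, $\rho$, $\eta^*$ and every
length in the definition of the estimator by $\sigma$. \textbf{The proofs in
Sections~\ref{sec:main} and~\ref{sec:log} are therefore written for $\sigma=1$.}

\subsection{Estimator and Main Result}

Our first lemma is all that we need to know about $\eta^*$.

\begin{lemma}\label{lem:packing}
Let $V$ be a random vector with finitely many values, all in $K$ and all of
Euclidean length $t$. If $\EE e^{\langle u,V\rangle}\le e^{\sigma^2\|u\|_2^2}$ for
all $u\in\RR^n$, then $t\le4\eta^*$. In particular, $\rho\le4\eta^*$.
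\end{lemma}

\begin{proof}
Assume $t>0$, and let $P$ be a maximal set of values of $V$ whose pairwise
distances exceed $t$. By maximality there is always a $v\in P$ with
$\|V-v\|_2\le t$, or equivalently $\langle v,V\rangle\ge t^2/2$. The union bound
and Markov's inequality give
\begin{align*}
    1\le\sum_{v\in P}\PP\big(\langle v,V\rangle\ge t^2/2\big)
    \le\sum_{v\in P}e^{-t^2/8}\,\EE e^{\langle v/4,V\rangle}
    \le|P|\,e^{-t^2/16}.
\end{align*}
Put $\eta=t/4$. The set $P/4$ lies in $K\cap\eta B_2$ and its pairwise distances
exceed $\eta\ge\eta/c$. Hence
$\log M^{\operatorname{loc}}(\eta)\ge\log|P|\ge\eta^2$, and so $\eta\le\eta^*$.

For the last claim, take $a\in K\cap[-1,1]^n$ of length $\rho$, and let
$V_i=\varepsilon_ia_i$ with independent uniform signs $\varepsilon_i$. Then
$\EE e^{\langle u,V\rangle}=\prod_i\cosh(u_ia_i)\le e^{\|u\|_2^2/2}$.
\end{proof}

Next we recall the estimator of \cite{NeykovFast}. With $e_1=(1,0,\dots,0)$, set
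\begin{align*}
    r=\frac1{\sqrt n\,\|e_1\|_K},\qquad
    R=\frac{\sqrt n}{\|e_1\|_K},\qquad
    \epsilon=(\sigma\wedge d)\wedge\frac{\sigma^2\wedge d^2}{\|Y\|_2+R}.
\end{align*}
For $s=0,\dots,n$, let $T_s$ index the $s$ largest of the $|Y_i|$, with ties
broken lexicographically, and let $K_s$ consist of the points of $K$ supported in
$T_s$. Let $\tilde\mu_s\in K_s$ be any approximate projection satisfying
\begin{align}\label{approx}
    \|Y_{T_s}-\tilde\mu_s\|_2\le\min_{\nu\in K_s}\|Y_{T_s}-\nu\|_2+\epsilon .
\end{align}
In \cite{NeykovFast} such points are computed by convex optimization from an
oracle for $\|\cdot\|_K$; the risk bound does not depend on how they are found.
Given $\lambda>0$, choose
\begin{align}\label{select}
    \tilde s\in\operatorname*{argmin}_{0\le s\le n}
    \big\{\|Y-\tilde\mu_s\|_2^2+\lambda\sigma^2\phi(s)\big\},
    \qquad \bar\mu=\tilde\mu_{\tilde s}.
\end{align}
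The estimator is $\tilde\mu=\bar\mu$ if $\sigma\ge r/\sqrt n$, and $\tilde\mu=Y$
otherwise.

\begin{lemma}\label{lem:oracle}
If $\lambda\ge32$, then for every $\mu\in K$ and $S\subseteq[n]$,
\begin{align*}
    \EE_\mu\|\bar\mu-\mu\|_2^2
    \le3\lambda\big(\|\mu-\mu_S\|_2^2+\sigma^2\phi(|S|)+\sigma^2\big).
\end{align*}
\end{lemma}

\begin{proof}
We start with the noise. If $g\sim N(0,I_n)$ is independent of $\xi$, then
\eqref{noise} gives, for each $T\subseteq[n]$,
\begin{align*}
    \EE e^{\|\xi_T\|_2^2/4}=\EE e^{\langle g_T,\xi\rangle/\sqrt2}
    \le\EE e^{\|g_T\|_2^2/4}=2^{|T|/2}.
\end{align*}
It follows that $W:=\max_{T\subseteq[n]}\{\|\xi_T\|_2^2/4-2\phi(|T|)\}$ has
$\EE W\le1$, because
\begin{align*}
    e^{\EE W}\le\EE e^W\le\sum_{m=0}^n\binom nm2^{m/2}e^{-2\phi(m)}
    \le\sum_{m\ge0}\big(\sqrt2/e\big)^m<e .
\end{align*}

Now let $s=|S|$. We have
\begin{align}\label{compare}
    \|Y-\tilde\mu_s\|_2^2\le\min_{\nu\in K_s}\|Y-\nu\|_2^2+3\le\|Y-\mu_S\|_2^2+3 .
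\end{align}
For the first inequality, square \eqref{approx} and add $\|Y-Y_{T_s}\|_2^2$. The
minimum in \eqref{approx} is at most $\|Y\|_2$, so the excess is at most
$2\epsilon\|Y\|_2+\epsilon^2\le3$. For the second, arrange the magnitudes of the
entries of $\mu_S\in K$ in the same order as those of $Y$, and give them the signs
of $Y$. This produces a point of $K_s$ of the same length, and by the
rearrangement inequality its inner product with $Y$ is at least
$\langle Y,\mu_S\rangle$.

Write $\Delta=\|\bar\mu-\mu\|_2^2$ and $b=\|\mu-\mu_S\|_2^2$. Combining
\eqref{select} with \eqref{compare} and substituting $Y=\mu+\xi$, we get
\begin{align*}
    \Delta+\lambda\phi(\tilde s)\le b+\lambda\phi(s)+3+2\langle\xi,\bar\mu-\mu_S\rangle .
\end{align*}
Since $\bar\mu-\mu_S$ is supported in $S\cup T_{\tilde s}$,
\begin{align*}
    2\langle\xi,\bar\mu-\mu_S\rangle
    \le\tfrac14\|\bar\mu-\mu_S\|_2^2+4\|\xi_{S\cup T_{\tilde s}}\|_2^2
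    \le\tfrac12(\Delta+b)+4\|\xi_S\|_2^2+16W+32\phi(\tilde s).
\end{align*}
The penalty $\lambda\phi(\tilde s)$ cancels the last term. Also $\EE\xi_i^2\le1$,
by expanding \eqref{noise} at $u=0$. Therefore
$\EE\Delta\le3b+2\lambda\phi(s)+8s+38\le3\lambda(b+\phi(s)+1)$.
\end{proof}

\begin{theorem}[{Neykov \cite[Theorem~2.8]{NeykovFast}}]\label{thm:main}
There is a universal constant $C$ such that, for every $\lambda\ge32$,
\begin{align*}
    \sup_{\mu\in K}\EE_\mu\|\tilde\mu-\mu\|_2^2
    \le C\lambda\big(\eta^{*2}\log(2n)\wedge d^2\wedge n\sigma^2\big).
\end{align*}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:packing}, it is enough to prove the bound with $\rho^2\log(en)$
in place of $\eta^{*2}\log(2n)$.

If $1<r/\sqrt n$, then $\|(1,\dots,1)\|_K\le n\|e_1\|_K<1$. So $n=\rho^2\le d^2$,
and $\tilde\mu=Y$ has risk at most $n$, as required.

Otherwise $\tilde\mu=\bar\mu\in K$. The risk is then at most $d^2$, and it is at
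most $6\lambda n$ by Lemma~\ref{lem:oracle} with $S=[n]$. If $\rho<1$, then $K$
contains no Euclidean unit vector, so $K\subseteq B_2\subseteq[-1,1]^n$ and the
risk is at most $d^2=4\rho^2$. If $\rho\ge1$, take $S=\{i:|\mu_i|>1\}$. By
\eqref{rho},
\begin{align*}
    \|\mu-\mu_S\|_2^2+\phi(|S|)\le\log(en)\sum_{i=1}^n\mu_i^2\wedge1\le\rho^2\log(en),
\end{align*}
and Lemma~\ref{lem:oracle} bounds the risk by $6\lambda\rho^2\log(en)$.
\end{proof}

\section{Removing the Logarithm}\label{sec:log}

The packing above used only sign changes. If we use permutations too, the cube can
be replaced by a larger box. Let $w_j=\sqrt{\log(en/j)}$ and
\begin{align*}
    \bar\rho=\bar\rho(\sigma):=\max\big\{\|a\|_2:\ a\in K,\ |a_j|\le\sigma w_j
    \text{ for all }j\big\}\ \ge\ \rho .
\end{align*}
Weights of this form are familiar from false discovery rate thresholding
\cite{ABDJ}, and randomly permuted vectors have served as priors for $\ell_p$
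balls (see \cite{HNW} and the references there). The next proof is in the spirit
of Hoeffding's comparison of sampling with and without replacement
\cite{Hoeffding}.

\begin{lemma}\label{lem:perm}
We have $\bar\rho\le4\eta^*$.
\end{lemma}

\begin{proof}
Let $a$ attain $\bar\rho$. Take independent uniform variables $U_1,\dots,U_n$ on
$(0,1)$, and let $\pi(i)$ be the rank of $U_i$ in increasing order, so that
$\EE[U_i\mid\pi]=\pi(i)/(n+1)$. We check that Lemma~\ref{lem:packing} applies to
$V_i=\varepsilon_ia_{\pi(i)}$, where the $\varepsilon_i$ are uniform signs,
independent of each other and of the $U_i$.

The function $f(x)=\sqrt{\log(e/x)}$ is decreasing on $(0,1]$, and it is convex
there since $f''=(2f^2-1)/(4x^2f^3)$. With $Z_i=f(U_i)$, Jensen's inequality gives
$\EE[Z_i\mid\pi]\ge w_{\pi(i)}\ge|a_{\pi(i)}|$. For fixed $u$, the function
\begin{align*}
    F(z)=\EE\exp\Big(\sum_i\varepsilon_iu_iz_i\Big)=\prod_i\cosh(u_iz_i)
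\end{align*}
is convex in $z$ and nondecreasing in each $|z_i|$. Hence
\begin{align*}
    \EE e^{\langle u,V\rangle}=\EE F(a_{\pi(1)},\dots,a_{\pi(n)})
    \le\EE F\big(\EE[Z\mid\pi]\big)\le\EE F(Z)=\prod_i\EE\cosh(u_iZ_i).
\end{align*}
As $Z_i^2-1$ is a standard exponential variable,
$\EE Z_i^{2k}=\sum_{j=0}^k\binom kj j!\le(k+1)!\le(2k)!/k!$. Summing the power
series of $\cosh$ yields $\EE\cosh(u_iZ_i)\le e^{u_i^2}$, as needed.
\end{proof}

\begin{theorem}[$\tilde\mu$ is Rate-Optimal]\label{thm:sharp}
Let $\lambda\ge32$. For every $\sigma>0$ and $\mu\in K$, both $\bar\mu$ and
$\tilde\mu$ have risk at most $6\lambda\bar\rho^2$, and
\begin{align}\label{rhobar}
    \bar\rho^2\le16\big(\eta^{*2}\wedge d^2\wedge n\sigma^2\big).
\end{align}
\end{theorem}

\begin{proof}
Inequality \eqref{rhobar} follows from Lemma~\ref{lem:perm}, from
$\bar\rho\le d/2$, and from $\sum_jw_j^2=n+\log(n^n/n!)\le2n$.

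As in the proof of Theorem~\ref{thm:main}, $Y$ has risk at most $\rho^2$ when
$1<r/\sqrt n$, and $\bar\mu$ has risk at most $4\rho^2$ when $\rho<1$. It remains
to consider $\bar\mu$ when $\rho\ge1$. Let $\mu_1^*\ge\dots\ge\mu_n^*$ be the
ordered magnitudes of the entries of $\mu$. Let $s$ be the last index with
$\mu_s^*>w_s$, or $0$ if there is none, and let $S$ index the $s$ largest
magnitudes. The vector with entries $a_j=\mu_j^*\wedge w_j$ lies in $K$, and it
satisfies $a_j\ge w_s$ for $j\le s$ and $a_j=\mu_j^*$ for $j>s$. Thus
\begin{align*}
    \|\mu-\mu_S\|_2^2+\phi(s)\le\|a\|_2^2\le\bar\rho^2 ,
\end{align*}
and Lemma~\ref{lem:oracle} bounds the risk by
$3\lambda(\bar\rho^2+1)\le6\lambda\bar\rho^2$.
\end{proof}

\begin{remark}
For $\xi\sim N(0,\sigma^2I_n)$ and a sufficiently large absolute constant $c$, the
minimax risk over $K$ is at least a constant times $\eta^{*2}\wedge d^2$
\cite{NeykovMinimax}. Theorem~\ref{thm:sharp} thus shows that $\tilde\mu$, with
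$\lambda=32$, is minimax up to a universal constant, and that
\begin{align*}
    \inf_{\widehat\mu}\sup_{\mu\in K}\EE_\mu\|\widehat\mu-\mu\|_2^2
    \asymp\bar\rho^2=\max_{\mu\in K}\sum_{j=1}^n\min\big\{\mu_j^2,\ \sigma^2\log(en/j)\big\}.
\end{align*}
For $\ell_p$ balls, the optimality of penalties of this shape is well known
\cite{BM,ABDJ}. We are not aware of an earlier statement for all symmetric norms.
\end{remark}

\section{Linear Regression}\label{sec:regression}

Since \eqref{noise} allows dependent coordinates, the regression problem of
\cite[Section~3]{NeykovFast} can be handled by conditioning on the design. Let
$Y=X\beta+\xi\in\RR^N$, where $\beta$ lies in a symmetric norm ball
$K\subset\RR^p$ of diameter $d\le D$, and $\xi$ satisfies \eqref{noise} in $\RR^N$
and is independent of $X$. The rows $X_i$ are independent, satisfy
$\EE e^{\langle u,X_i\rangle}\le e^{\zeta^2\|u\|_2^2/2}$, and have a common
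covariance $\Sigma$ with $\lambda_{\min}(\Sigma)\ge c'>0$. In this section
constants may depend on $\sigma,\zeta,c'$ and $D$.

Put $\widehat\Sigma=X^\top X/N$ and $\tau=A/\sqrt N$, where
$A=\max\{1,2\sigma/\sqrt{c'}\}$. Let $\tilde\beta$ be the estimator $\bar\mu$ of
\eqref{select}, applied to $\widehat\Sigma^{-1}X^\top Y/N$ with noise level
$\tau$, and let $\tilde\beta=0$ if $\widehat\Sigma$ is singular. We use $\bar\mu$
at every noise level so that $\tilde\beta$ always belongs to $K$. Define
$\eta_N^*$ by \eqref{critical} with $1/N$ in place of $\sigma^2$.

\begin{theorem}
If $\lambda\ge32$ and $N/p$ exceeds a sufficiently large constant, then
\begin{align*}
    \sup_{\beta\in K}\EE\|\tilde\beta-\beta\|_2^2
    \lesssim\lambda\Big(\eta_N^{*2}\wedge d^2\wedge\frac pN\Big).
\end{align*}
\end{theorem}

\begin{proof}
By \cite[Theorem~5.39]{Vershynin}, for each $t\ge0$, an $N\times p$ matrix with
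independent isotropic sub-Gaussian rows has least singular value at least
$\sqrt N-C_1\sqrt p-t$ with probability at least $1-2e^{-c_1t^2}$. Here
$C_1,c_1>0$ depend only on the sub-Gaussian norm of the rows. Apply this to
$X\Sigma^{-1/2}$ with $t=\sqrt N/4$. If $N\ge16C_1^2p$, then
$\lambda_{\min}(\widehat\Sigma)\ge c'/4$ with probability at least
$1-2e^{-c_1N/16}$.

On this event $\widehat\Sigma^{-1}X^\top Y/N=\beta+\gamma$, where
$\gamma=\widehat\Sigma^{-1}X^\top\xi/N$ satisfies
\begin{align*}
    \EE\big[e^{\langle u,\gamma\rangle}\mid X\big]
    \le\exp\Big(\frac{\sigma^2u^\top\widehat\Sigma^{-1}u}{2N}\Big)
    \le e^{\tau^2\|u\|_2^2/2}.
\end{align*}
Theorem~\ref{thm:sharp}, applied conditionally on $X$, now gives
\begin{align*}
    \EE\|\tilde\beta-\beta\|_2^2\le6\lambda\bar\rho(\tau)^2+2d^2e^{-c_1N/16}.
\end{align*}
Because $K$ is convex and contains $0$, we have
$\bar\rho(\tau)\le A\bar\rho(N^{-1/2})$. Moreover $K$ contains a vector of length
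$(d/2)\wedge N^{-1/2}$, so
$d^2e^{-c_1N/16}\lesssim d^2\wedge N^{-1}\lesssim\bar\rho(N^{-1/2})^2$. The claim
follows from \eqref{rhobar} at noise level $N^{-1/2}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} is short because $\eta^*$ is a supremum. To
bound a risk by $\eta^{*2}$ one needs only one large local packing at one scale,
and a description of the entropy numbers of $K$ is far more than that. The
truncated signal provides such a packing: its sign changes suffice up to a
logarithm, and its signed permutations suffice up to a constant.

In Section~\ref{sec:main}, the essential use of permutation invariance is in
\eqref{compare}, where sorting replaces a search over supports. The inequality
$\rho\le4\eta^*$ holds for every sign-invariant convex body. We have made no
attempt to optimize constants, and we do not address the questions raised in
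\cite{NeykovFast} about unknown $\sigma$ or about regression with $p\gg N$. For
the latter, see \cite{NeykovSparse}.

\end{document}
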